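# Reasoning on $\mathcal{ELHI}_\bot$ with Defeasible Assertions in ASP: A Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the justified exception approach to defeasible description logics, a statement is overridden only if it can be refuted. For $\textit{DL-Lite}_\mathcal{R}$, Bozzato, Eiter and Serafini express these refutations in answer set programming (ASP) by direct rules on negative literals. For other Horn logics they run one contradiction test per candidate exception. We determine when justification can be encoded without destroying the structure of the data.

Fix an $\mathcal{ELHI}_\bot$ TBox in normal form and the predicates that may be asserted defeasibly. The data may also contain strict assertions over the whole vocabulary, including negated concept assertions. Let $k$ be the treewidth of the data. We prove that exactly one of two cases holds. In the first, direct rules on negative clauses of bounded size give programs of treewidth $k^{O(1)}$, and instance checking takes time $2^{k^{O(1)}}$ times a polynomial. In the second, normal programs need treewidth $2^{\Omega(k)}$ in the worst case, with no complexity assumption. Instance checking is then coNP-hard on data of logarithmic treewidth and, under the Exponential Time Hypothesis, needs time doubly exponential in $k$. Deciding which case holds is ExpTime-complete.

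## 1 Introduction

Knowledge bases often contain statements that should hold unless there is evidence against them. In the approach of *justifiable exceptions* (Bozzato, Eiter and Serafini 2018), the evidence must be a proof. We may assume, for example, that each generator in a plant is live. We withdraw this assumption for a particular generator only if it contradicts the observations together with the assumptions that we keep.

Reasoning in this approach is carried out by translation to ASP, and the difficult part is deriving the negative information that justifies an exception. The translations for OWL RL and $\mathcal{EL}_\bot$ use *test environments*, which repeat the instance-level reasoning for each tested literal (Bozzato et al. 2018; 2019). For $\textit{DL-Lite}_\mathcal{R}$, Bozzato et al. (2021) replace the tests by contrapositive rules that follow the assertions of the data. They attribute this simplification to the absence of negative disjunctive information.

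This leaves a basic question. Is the cost of justification outside *DL-Lite* an artifact of the known translations, or is it inherent, and for which ontologies? Ordinary data complexity cannot tell, since instance checking is coNP-complete for *DL-Lite* and for richer Horn logics alike.

We measure the cost by treewidth, the usual measure of how well an encoding preserves structure, and answer the question for each ontology separately. We consider $\mathcal{ELHI}_\bot$ TBoxes in normal form with defeasible assertions, so exceptions concern named individuals. Strict assertions, including negated concept assertions, may use the whole vocabulary. For data of size $N$ and treewidth $k$, each ontology falls into one of two classes:

| | narrow | wide |
|---|---|---|
| Worst-case treewidth of the best normal program | $k^{O(1)}$ | $2^{\Theta(k)}$ |
| Time for instance checking | $2^{k^{O(1)}}N^{O(1)}$ | $2^{2^{O(k)}}N^{O(1)}$, optimal under ETH |
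| Instance checking for $k=O(\log N)$ | quasi-polynomial | coNP-complete |

Our contributions are the following.

- In Section 4 we define the two classes by a finite condition on types and state the dichotomy. The boundary is a fine one: we give two TBoxes of three axioms that differ in one concept name and lie on opposite sides.
- In Section 5 we generalize the direct translation from negative literals to negative clauses of bounded size, and prove it complete for narrow ontologies.
- In Section 6 we prove the lower bounds for wide ontologies. The bound on encodings allows any auxiliary atoms, any program size and any preprocessing. We also show that recognizing the class is ExpTime-complete.

Longer proofs are in the Appendix.

## 2 Preliminaries

**Description logics.** We fix a finite vocabulary of concept and role names. An $\mathcal{ELHI}_\bot$ TBox $\mathcal T$ in *normal form* consists of axioms
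$$A_1\sqcap\dots\sqcap A_m\sqsubseteq B,\qquad \exists R.A\sqsubseteq B,\qquad A\sqsubseteq\exists R.B,\qquad R\sqsubseteq R'.$$
Here $A,A_i,B$ are concept names, $\top$ or $\bot$, and $R,R'$ are role names or their inverses. Up to normalization, this includes $\mathcal{EL}_\bot$, as well as $\textit{DL-Lite}_\mathcal{R}$ without role disjointness and (ir)reflexivity. We assume that $\mathcal T$ has a model. An *ABox* is a finite set of assertions $A(a)$, $\neg A(a)$ and $R(a,b)$ over names of the vocabulary. We adopt the unique name assumption.

**Programs and answer sets.** A *program* is a finite set of ground normal rules $p\leftarrow q_1,\dots,q_i,\mathtt{not}\ q_{i+1},\dots,\mathtt{not}\ q_j$ and constraints (rules without a head). Strong negation can be expressed by fresh atoms and constraints. A set $I$ of atoms is an *answer set* (Gelfond and Lifschitz 1991) if it satisfies all rules and has a *derivation*. This is a listing of $I$ in which each atom is the head of a rule whose body is true in $I$ and whose positive body atoms are listed earlier.

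**Treewidth.** A *tree decomposition* of an ABox is a tree whose nodes carry *bags* of individuals. The individuals of each assertion lie together in some bag, and the bags containing a given individual form a connected subtree. The width is the largest bag size minus one, and the *treewidth* is the least possible width. For programs, replace individuals and assertions by atoms and rules.

We use two algorithmic results.

- For an ABox of size $N$ and treewidth at most $k$, a decomposition of width at most $k$ with $O(N)$ bags can be computed in time $2^{k^{O(1)}}N$ (Bodlaender 1996).
- Given a decomposition of width $w$ of a program, existence of an answer set can be decided in time $2^{O(w\log w)}$ times a polynomial (Fichte and Hecher 2019).

The Exponential Time Hypothesis (ETH) implies that 3SAT on $n$ variables has no $2^{o(n)}$ time algorithm (Impagliazzo and Paturi 2001).

## 3 Knowledge Bases with Justifiable Exceptions

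**Syntax.** An *ontology* is a pair $\mathcal O=(\mathcal T,\Delta)$. Here $\mathcal T$ is a TBox as above, and $\Delta$ is a set of *defeasible predicates*, which may be concept names, negated concept names or role names.

A *defeasible knowledge base* (DKB) over $\mathcal O$ is a triple $\mathcal K=(\mathcal T,\mathcal A,\mathcal B)$. The strict ABox $\mathcal A$ is arbitrary. The ABox $\mathcal B$ uses only predicates in $\Delta$, and each $\beta\in\mathcal B$ is read as the defeasible assertion $\mathrm D(\beta)$.

We write $N$ for $|\mathcal A|+|\mathcal B|$ and $k\ge2$ for a bound on the treewidth of $\mathcal A\cup\mathcal B$. Constants in asymptotic notation depend on $\mathcal O$.

**Semantics.** For a set $\chi\subseteq\mathcal B$ of exceptions, let $\mathcal A_\chi=\mathcal A\cup(\mathcal B\setminus\chi)$.

**Definition 1 (justification and entailment).** The set $\chi$ is *justified* if $\mathcal T\cup\mathcal A_\chi$ is satisfiable and entails $\neg\beta$ for every $\beta\in\chi$. We write $\mathcal K\models A(a)$ if $\mathcal T\cup\mathcal A_\chi\models A(a)$ for all justified $\chi$. *Instance checking* is the problem of deciding this for an individual $a$ of $\mathcal K$.

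This is the semantics of Bozzato et al. (2021) for defeasible assertions, with $\{\neg\beta\}$ as the clashing set of $\beta$. Equivalently, $\mathcal B\setminus\chi$ is a maximal subset of $\mathcal B$ consistent with $\mathcal T\cup\mathcal A$. An inclusion $A\sqsubseteq B$ that applies defeasibly to named individuals can be written as $\mathit{On}\sqcap A\sqsubseteq B$, with a fresh name $\mathit{On}$ and assertions $\mathrm D(\mathit{On}(a))$.

**Example 1.** Let $\mathcal O_{\mathit{plant}}$ have $\Delta=\{\mathit{Live}\}$ and the axioms
$$\exists \mathit{poweredBy}.\mathit{Live}\sqsubseteq \mathit{Live},\quad \exists \mathit{input}.\mathit{Signal}\sqsubseteq \mathit{Fed},\quad \mathit{Live}\sqcap \mathit{Fed}\sqsubseteq \mathit{Signal}.$$
Consider a line of devices, each powered by its own generator, with all generators defeasibly live. Suppose that a signal enters the line and the last device has none. Then each justified set overrides exactly one generator. ◇

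**Definition 2 (encoding).** A program *encodes* $\mathcal K$ if the justified sets are exactly the sets $\{\beta\in\mathcal B\mid \mathtt{ovr}(\beta)\in I\}$, where $I$ ranges over its answer sets.

## 4 Semantic Properties

**Types.** A *type* is the set of concept names satisfied by some element in some model of $\mathcal T$. We regard $\top$ as a member of every type and $\bot$ as a member of none. Let $\mathrm{Tp}$ be the set of types. Inclusion and intersection of tuples of types are taken componentwise.

Each predicate $H$ determines a relation $[H]$ on types. The sets $[A]$ and $[\neg A]$ contain the types with and without $A$. Let $\sqsubseteq^*$ be the reflexive transitive closure of the role inclusions and their inverses. A pair $(\tau,\tau')$ is in $[R]$ if, whenever $R\sqsubseteq^*R'$,

- each axiom $\exists R'.A\sqsubseteq B$ with $A\in\tau'$ has $B\in\tau$, and
- each axiom $\exists R'^-.A\sqsubseteq B$ with $A\in\tau$ has $B\in\tau'$.

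A *solution* of an ABox maps its individuals to types so that, for each assertion $H(\bar a)$, the image of $\bar a$ is in $[H]$. The next two lemmas are standard (cf. Lutz and Wolter 2017; Feder and Vardi 1998).

**Lemma 1.** *The set $\mathrm{Tp}$ and all relations $[H]$ are closed under intersection. The solutions of an ABox $\mathcal A$ are exactly the type assignments induced by models of $\mathcal T\cup\mathcal A$.*

*Proof.* The product of two models of $\mathcal T$ is a model, and the type of a pair is the intersection of the two types. Closure of $[H]$ then follows from its definition.

Every model induces a solution. Conversely, given a solution, take for each individual a model with an element of its type. Form their disjoint union, and add the asserted edges together with their super-roles. Only axioms $\exists R.A\sqsubseteq B$ could become false, and the definition of $[R]$ prevents this. □

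**Lemma 2.** *Existence of a solution of an ABox $\mathcal A$ can be decided in time polynomial in $|\mathcal A|$, $|\mathcal T|$ and $|\mathrm{Tp}|$. If $\mathcal A$ has no solution, then some finite tree-shaped ABox with a homomorphism to $\mathcal A$ has none.*

*Proof.* Let $E_x^0$ be the set of types that satisfy the concept assertions on $x$. Let $E_x^{j+1}$ keep those members of $E_x^j$ that have a partner in $E_y^j$ for each assertion $R(x,y)$, and for each assertion $R(y,x)$. Then $E_x^j$ is the set of root values of the solutions of the depth-$j$ unravelling of $\mathcal A$ at $x$. If some set becomes empty, that unravelling is the required tree.

Otherwise the sets stabilize at nonempty sets $E_x$ closed under intersection. For an assertion $R(x,y)$, the relation $[R]\cap(E_x\times E_y)$ projects onto both sets. The intersection of all its pairs is therefore $(\bigcap E_x,\bigcap E_y)$. So $x\mapsto\bigcap E_x$ is a solution. □

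**Definable relations.** A relation on types is *definable* if it is the set of values that the solutions of some ABox take on a fixed tuple of individuals. The tuple may contain repeated or unconstrained individuals.

Gluing ABoxes shows that definable relations are closed under conjunction, projection and identification of variables. By Lemma 1, each is closed under intersection of tuples, so it has a least tuple if it is nonempty. Positive and negative concept assertions define the sets $\{t\}$ and $\{\tau\mid\tau\subseteq t\}$ for each type $t$.

**Definition 3 (wide and narrow ontologies).** Let $s\subsetneq t$ be types.

1. A *valve* for $(s,t)$ consists of a predicate $H\in\Delta$ of arity $r$, a definable relation $F\subseteq\mathrm{Tp}^r\times\mathrm{Tp}$, and tuples $e_0\in\mathrm{Tp}^r$ and $e_1\in[H]$. We require
$$(e_0,s),\ (e_0,t),\ (e_1,t)\in F,$$
and that $(e,\tau)\in F$ with $e\in[H]$ implies $\tau=t$.
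2. A *link* for $(s,t)$ consists of a definable relation $G\subseteq\mathrm{Tp}^3$ and types $u,v$. We require
$$(u,t,u),\ (v,t,v),\ (u,s,v)\in G,$$
and that $v$ is not reachable from $u$ in the digraph $G_t=\{(\tau,\tau')\mid(\tau,t,\tau')\in G\}$.

The ontology is *wide* if some pair $(s,t)$ has both a valve and a link. Otherwise it is *narrow*.

Through a valve, a defeasible assertion raises an individual from $s$ to $t$, and the effect cannot flow back. Links detect that many individuals have all been raised, as the next lemma shows.

**Lemma 3.** *Given a link for $(s,t)$, define*
$$Q_n(y_1,\dots,y_n):\quad \exists z_0\dots z_n.\ z_0=u\ \wedge\ z_n=v\ \wedge\ \bigwedge_{i=1}^n G(z_{i-1},y_i,z_i).$$
*Then $Q_n$ omits $(t,\dots,t)$ and contains every other tuple of $\{s,t\}^n$.*

*Proof.* The tuple $(t,\dots,t)$ would give a path from $u$ to $v$ in $G_t$. For a tuple with a single $s$, in position $i$, take $z_0=\dots=z_{i-1}=u$ and $z_i=\dots=z_n=v$. The remaining tuples are intersections of these. □

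**Example 2.** The ontology $\mathcal O_{\mathit{plant}}$ is wide, with $s=\emptyset$ and $t=\{\mathit{Live}\}$. A valve on $(a,b)$ is defined by $\mathit{poweredBy}(b,a)$, $\neg\mathit{Fed}(b)$ and $\neg\mathit{Signal}(b)$, with $e_0=s$ and $e_1=t$. A link on $(z,y,z')$ is defined by
$$\mathit{poweredBy}(c,y),\quad\mathit{input}(c,z),\quad\mathit{input}(z',c),\quad\mathit{Live}(z'),$$
with $u=\{\mathit{Live},\mathit{Fed},\mathit{Signal}\}$ and $v=\{\mathit{Live}\}$. The three required triples arise when $c$ has type $u$, $v$ and $\{\mathit{Fed}\}$, respectively. Edges of $G_t$ preserve $\mathit{Signal}$, so $v$ is unreachable from $u$. ◇

**Example 3.** If the minimal inconsistent ABoxes have bounded size, then there is no link. Indeed, refuting $Q_n(t,\dots,t)$ needs an assertion that fixes part of the type of each of the $n$ arguments. In particular, *DL-Lite* ontologies are narrow.

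Narrow ontologies can also have links. Replace the first axiom of $\mathcal O_{\mathit{plant}}$ by $\exists\mathit{poweredBy}.\mathit{Gen}\sqsubseteq\mathit{Live}$, and let $\Delta=\{\mathit{Gen}\}$. The ABox of Example 2 now defines a link for $(\emptyset,\{\mathit{Gen}\})$.

Suppose that some pair $(s,t)$ had both a valve and a link. Since $\mathit{Gen}$ is never derived, a valve cannot force it, so $s$ and $t$ agree on $\mathit{Gen}$. Fix the arguments of $Q_3$ to $t$ and take a shortest derivation of a contradiction. Apart from $\mathit{Gen}$ assertions, it uses concept assertions only along one $\mathit{input}$ path. No argument lies in the interior of this path. An argument carries either $\mathit{Signal}$ or $\neg\mathit{Signal}$, so the derivation could start or stop there. Hence some argument can be lowered to $s$ without removing the contradiction, against Lemma 3. The ontology is therefore narrow. ◇

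We can now state the main result.

**Theorem 1 (dichotomy).** *Fix an ontology $\mathcal O=(\mathcal T,\Delta)$, with $\mathcal T$ an $\mathcal{ELHI}_\bot$ TBox in normal form, and consider the DKBs over $\mathcal O$ as defined in Section 3.*

1. *If $\mathcal O$ is narrow, every DKB has an encoding of size $k^{O(1)}N$ and treewidth $k^{O(1)}$. Instance checking takes time $2^{k^{O(1)}}N^{O(1)}$.*
2. *If $\mathcal O$ is wide, then for every large $k$ some DKB of treewidth at most $k$ has only encodings of treewidth $2^{\Omega(k)}$. Instance checking is coNP-hard on DKBs of treewidth $O(\log N)$. Under ETH it has no $2^{2^{o(k)}}N^{O(1)}$ time algorithm.*
3. *In both cases, every DKB has an encoding of treewidth $2^{O(k)}$, and instance checking takes time $2^{2^{O(k)}}N^{O(1)}$.*

Items 1 and 3 are proved in Section 5, and item 2 in Section 6.

The upper bound for narrow ontologies rests on a local-to-global property. By Example 3, their definable relations need not be determined by projections of bounded arity. We show that such projections still suffice for tuples that are forced by a single defeasible assertion.

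**Definition 4 (control and support).** Let $H\in\Delta$ have arity $r$, let $X$ be a finite set of variables, and let $\sigma:X\to\mathrm{Tp}$. An *$H$-control* of $\sigma$ consists of a tuple $e_1\in[H]$ and definable relations $F_x\subseteq\mathrm{Tp}^r\times\mathrm{Tp}$, for $x\in X$, such that

- $(e_1,\sigma(x))\in F_x$, and
- each $(e,\tau)\in F_x$ has $\tau\subseteq\sigma(x)$, with equality if $e\in[H]$.

An assignment $\rho:X\to\mathrm{Tp}$ is *supported* by $e\in\mathrm{Tp}^r$ if $(e,\rho(x)\cap\sigma(x))\in F_x$ for all $x\in X$. It is *supported* if some $e$ supports it.

**Proposition 1 (local-to-global property).** *For every narrow ontology there is a number $d$ with the following property. Let $\sigma:X\to\mathrm{Tp}$ have an $H$-control, and let $\Omega$ be a definable relation on $X$ whose members are all supported. If $\sigma$ agrees with some member of $\Omega$ on each set of at most $d$ variables, then $\sigma\in\Omega$.*

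The proof is in Appendix A.1. We may assume $d\ge\max(2,|\mathrm{Tp}|^2)$.

## 5 Datalog Translation

**Translation rules.** Fix a decomposition of $\mathcal A\cup\mathcal B$ of width at most $k$ with $O(N)$ bags, and a number $\ell\ge2$. A set of individuals is *local* if it has at most $\ell$ members and lies in a bag.

For each assignment $\eta$ of types to a local set, we use an atom $\mathtt{no}(\eta)$. It stands for the negative clause saying that these individuals do not jointly have these types. The program $P_\ell(\mathcal K)$ consists of the following rules, where all assignments have local domains and $\mathrm{Tp}=\{\tau_1,\dots,\tau_m\}$.

| | Rule | Condition |
|---|---|---|
| (in) | $\mathtt{no}(\eta)$ | $\eta$ assigns the individuals of $\beta\in\mathcal A$ and violates $\beta$ |
| (app) | $\mathtt{no}(\eta)\leftarrow\mathtt{not}\ \mathtt{ovr}(\beta)$ | likewise, for $\beta\in\mathcal B$ |
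| (ext) | $\mathtt{no}(\eta[x{\mapsto}\tau])\leftarrow\mathtt{no}(\eta)$ | $x\notin\mathrm{dom}(\eta)$ |
| (elim) | $\mathtt{no}(\eta)\leftarrow\mathtt{no}(\eta[x{\mapsto}\tau_1]),\dots,\mathtt{no}(\eta[x{\mapsto}\tau_m])$ | $x\notin\mathrm{dom}(\eta)$ |
| (ovr) | $\mathtt{ovr}(\beta)\leftarrow\mathtt{no}(\eta_1),\dots,\mathtt{no}(\eta_j)$ | the $\eta_i$ are all assignments to the individuals of $\beta\in\mathcal B$ that satisfy $\beta$ |
| (out) | $\mathtt{inst}(a,A)\leftarrow\mathtt{no}(\eta_1),\dots,\mathtt{no}(\eta_j)$ | the $\eta_i$ are all assignments to $a$ that omit $A$ |
| (con) | $\leftarrow\mathtt{no}(\emptyset)$ | |

Rules (app) and (ovr) play the roles of the application and overriding rules of Bozzato et al. (2021). There are no test environments: all exceptions share the same clauses.

**Correctness.** Fix $\chi\subseteq\mathcal B$. An assignment $\eta$ *survives* if $\mathtt{no}(\eta)$ cannot be derived by (in), (ext), (elim) and the instances of (app) with $\beta\notin\chi$. Let $D_S$ be the set of survivors on a local set $S$. We record four facts.

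- **(S1)** Restrictions of solutions of $\mathcal A_\chi$ survive, because the rules are sound.
- **(S2)** Restrictions of survivors survive, by (ext). Each survivor extends to a survivor on any larger local set, by (elim).
- **(S3)** Each $D_S$ is definable. Start with the assignments that satisfy the assertions of $\mathcal A_\chi$ on $S$. Each round of (ext) and (elim) applies conjunctions and projections to the current relations, and there are finitely many rounds.
- **(S4)** If $\emptyset$ survives, then $x\mapsto\bigcap D_{\{x\}}$ is the least solution of $\mathcal A_\chi$. By (S2) and (S3), its restriction to a local set $S$ is the least member of $D_S$, so it is a solution. It is least by (S1).

**Proposition 2 (completeness of justification).** *Suppose that $\ell\ge k+1$, or that $\mathcal O$ is narrow and $\ell\ge2d$. If a survivor on the individuals of $\beta\in\mathcal B$ satisfies $\beta$, then $\mathcal A_\chi\cup\{\beta\}$ has a solution.*

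The proof, in Appendix A.2, builds the solution bag by bag. It carries a control along, so that Proposition 1 applies at every step.

**Theorem 2.** *Suppose that $\ell\ge k+1$, or that $\mathcal O$ is narrow and $\ell\ge2d$. Then $P_\ell(\mathcal K)$ encodes $\mathcal K$, with one answer set for each justified set. Moreover, $\mathcal K\models A(a)$ iff every answer set contains $\mathtt{inst}(a,A)$.*

*Proof.* Only $\mathtt{ovr}$ atoms occur under negation, so an answer set is determined by its set $\chi$ of overridden assertions. A set $\chi$ arises in this way iff $\emptyset$ survives and $\chi$ consists of exactly those $\beta$ that no survivor satisfies.

By (S1), (S4) and Proposition 2, this means that $\mathcal A_\chi$ has a solution and
$$\chi=\{\beta\in\mathcal B\mid\mathcal A_\chi\cup\{\beta\}\text{ has no solution}\}.$$
Every $\beta\notin\chi$ belongs to $\mathcal A_\chi$, so by Lemma 1 this is Definition 1. By (S4), $\mathtt{inst}(a,A)$ is derived iff the least solution of $\mathcal A_\chi$ has $A$ at $a$. □

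*Proof of Theorem 1, items 1 and 3.* Replace each bag by the set of atoms whose individuals it contains. This is a decomposition of $P_\ell(\mathcal K)$, since an intersection of subtrees is connected.

For $\ell=2d$, each bag contributes $O(k^{2d})$ atoms and rules, and the rules have bounded length. For $\ell=k+1$, each bag contributes $2^{O(k)}$. To check an instance, add the constraint $\leftarrow\mathtt{inst}(a,A)$ and apply the algorithms cited in Section 2. □

## 6 Complexity of Reasoning Problems

### 6.1 Instance Checking

Let $\mathcal O$ be wide. Fix a valve and a link for a pair $(s,t)$, and a concept name $A\in t\setminus s$. Let $\varphi$ be a CNF with $m\ge2$ clauses of at most three literals each. Put $n=\lceil\log_2m\rceil$, and give the clauses $C$ distinct codes $(C_1,\dots,C_n)\in\{0,1\}^n$.

The DKB $\mathcal K_\varphi$ has three kinds of individuals that we call *ports*: an output $o$, hubs $w_{i,0},w_{i,1}$ for $1\le i\le n$, and an individual $b_L$ for each literal $L$ over the variables of $\varphi$. For each literal or clause $p$, it has a fresh tuple $\bar a_p$ and the defeasible assertion $\beta_p=H(\bar a_p)$. If the definition of $F$ repeats an individual among its first $r$ arguments, then so does $\bar a_p$.

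The strict ABox consists of a fresh copy of the defining ABox of each of the following:

- $F(\bar a_L,b_L)$, for each literal $L$;
- $F(\bar a_C,o)$ and $F(\bar a_C,w_{i,C_i})$, for each clause $C$ and each $i\le n$;
- $Q_2(b_x,b_{\neg x})$, for each variable $x$;
- $Q_{n+1}(b_L,w_{1,C_1},\dots,w_{n,C_n})$, for each clause $C$ and each $L\in C$.

We have $N=\Theta(m\log m)$. After deleting the hubs and $o$, what remains consists of ABoxes of bounded size, glued in a tree-like way along at most two individuals at a time. The treewidth is therefore at most $2n+O(1)$.

**Lemma 4.** *A set $\chi$ that contains all clause assertions $\beta_C$ is justified iff the literals $L$ with $\beta_L\notin\chi$ form a total truth assignment satisfying $\varphi$. Moreover, $\mathcal K_\varphi\models A(o)$ iff $\varphi$ is unsatisfiable.*

*Proof.* For an arbitrary $\chi$, call a port *raised* if it is the last argument of some $F(\bar a_p,\cdot)$ with $\beta_p\notin\chi$. Every solution of $\mathcal A_\chi$ gives the raised ports type $t$. So there is no solution if all arguments of some $Q$-gadget are raised.

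Otherwise, give $t$ to the raised ports and $s$ to the others. Give $\bar a_p$ the value $e_1$ if $\beta_p\notin\chi$, and $e_0$ if $\beta_p\in\chi$. By Definition 3 and Lemma 3, this extends to a solution.

Now let $\chi$ contain all $\beta_C$. No hub is raised, so $\mathcal A_\chi$ is consistent iff no two complementary literals are kept. In that case, an exception $\beta_L$ is justified iff the complement of $L$ is kept. Adding $\beta_C$ raises exactly the hubs of the code of $C$, together with $o$. Hence $\beta_C$ is justified iff some literal of $C$ is kept. This proves the first claim.

Finally, the solution above shows that a justified $\chi$ fails to entail $A(o)$ iff $o$ is not raised. This happens iff $\chi$ contains all $\beta_C$. □

**Theorem 3.** *For a fixed wide ontology, instance checking is coNP-complete. Hardness holds for a fixed concept name and DKBs of treewidth $O(\log N)$. Under ETH there is no $2^{2^{o(k)}}N^{O(1)}$ time algorithm.*

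*Proof.* For membership, guess $\chi$ and use Lemma 2 to check that it is justified and that $\mathcal A_\chi\cup\{\neg A(a)\}$ has a solution. Hardness follows from Lemma 4. An algorithm with the stated running time would solve 3SAT in time $2^{m^{o(1)}}$. □

### 6.2 Treewidth of Encodings

**Theorem 4.** *Let $\mathcal O$ be wide. For every large $k$ there is a DKB of treewidth at most $k$ and size $N=\Theta(k2^{k/2})$ whose encodings all have treewidth $\Omega(N/\log^2N)$.*

The proof is in Appendix A.3, and it completes the proof of Theorem 1. Thus, on some data of logarithmic treewidth, every normal program has treewidth almost linear in the size of the data. Together with Theorem 2, this shows that the direct translation achieves polynomial width whenever any translation achieves subexponential width.

**Corollary 1.** *For an ontology $\mathcal O$, the following are equivalent:*

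1. *$\mathcal O$ is narrow;*
2. *for some fixed $\ell$, the program $P_\ell(\mathcal K)$ encodes $\mathcal K$ for every DKB $\mathcal K$ over $\mathcal O$;*
3. *the DKBs over $\mathcal O$ have encodings of treewidth $2^{o(k)}$.*

### 6.3 Recognizing Narrow Ontologies

**Theorem 5.** *Deciding whether a given ontology is narrow is ExpTime-complete.*

*Proof.* The types can be computed in exponential time by satisfiability tests in $\mathcal{ALCHI}$, each of which is in ExpTime (Tobies 2001). A valve or link remains one if its relation is replaced by the least definable relation containing the three required tuples. It therefore suffices to compute these least relations.

We use the indicator construction (Jeavons, Cohen and Gyssens 1997). Let $\mathcal A^{(3)}$ have the triples of types as individuals, with all assertions that hold in each of the three coordinates. The three projections are solutions of $\mathcal A^{(3)}$. Any three solutions of an ABox form a homomorphism from it to $\mathcal A^{(3)}$.

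Hence the least definable relation containing three given tuples is defined by $\mathcal A^{(3)}$ on their columns. Its members can be found by Lemma 2. There are $|\Delta|\cdot|\mathrm{Tp}|^{O(1)}$ choices of $H,e_0,e_1,s,t,u,v$, which gives the upper bound.

For hardness we reduce from subsumption $\mathcal T_0\models A\sqsubseteq B$ in $\mathcal{ELI}$, which is ExpTime-hard (Baader, Brandt and Lutz 2008). Assume that $\mathcal T_0$ is in normal form and shares no names with $\mathcal O_{\mathit{plant}}$. Add to $\mathcal O_{\mathit{plant}}$ the axioms of $\mathcal T_0$ and, with $A'$ and $R$ fresh,
$$A'\sqsubseteq A,\qquad A'\sqcap B\sqsubseteq\bot,\qquad\mathit{Live}\sqsubseteq\exists R.A'.$$

If the subsumption holds, no type contains $\mathit{Live}$, so there is no valve. Otherwise, some model of $\mathcal T_0$ and the first two new axioms has an element in $A'$. Let $\tau_0$ be its type. Adding an $R$-loop at this element shows that $\tau\cup\tau_0$ is a type for every type $\tau$ of $\mathcal O_{\mathit{plant}}$. Add $\tau_0$ to all types in Example 2, and assert its members for $b$. This gives a valve and a link. □

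## 7 Related Work

The closest work is that of Bozzato et al. (2018; 2019; 2021). It introduces the semantics, the test environments and the direct translation, and proves coNP-completeness of instance checking for exception-safe $\textit{DL-Lite}_\mathcal{R}$. It treats languages as a whole and gives no lower bounds on encodings.

Justified sets of assertions are the complements of repairs in the sense of Lembo et al. (2010), relative to a strict part of the data. Our upper bounds therefore also apply to instance checking under their AR semantics. SAT and ASP encodings of repair semantics based on conflicts are given by Bienvenu, Bourgaux and Goasdoué (2019) and by Bienvenu et al. (2026). We know of no earlier classification of ontologies by the dependence of these problems on treewidth.

Doubly exponential lower bounds in treewidth are known for nonmonotonic problems at the second level of the polynomial hierarchy (Lampis, Mengel and Mitsou 2018). Foucaud et al. (2024) gave the first such bounds for problems in NP. Our hubs use their idea of addressing many objects through subsets of a small separator. The proof of Theorem 4 adapts communication arguments from knowledge compilation and CNF encodings (Bova et al. 2016; Mengel and Wallon 2020) to answer sets.

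On the algebraic side, all definable relations are determined by projections of bounded arity exactly when there is a near-unanimity polymorphism (Baker and Pixley 1975). A polynomial versus exponential gap for the information in definable relations is due to Berman et al. (2010). Neither condition describes our boundary, as Example 3 shows.

Links correspond to failures of the path criterion for absorption of Barto and Kazda (2016). Lemma 5 in the Appendix is a special case of results on absorption in relational structures (Barto and Bulín 2017; see also Zhuk 2014), for which we give a short direct proof. What is new here is the combination of links with valves, the propagation of controls along a decomposition, and the resulting dichotomy.

## 8 Conclusion

We have classified $\mathcal{ELHI}_\bot$ ontologies with defeasible assertions by the structural cost of justifying exceptions. Negative disjunctive information is compatible with encodings of polynomial width, and so are conflicts of unbounded size. The cost becomes exponential exactly when one assertion can irreversibly raise many individuals whose conjunction can be detected elsewhere.

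The classification assumes that strict positive and negative concept assertions are available over the whole vocabulary. Under restrictions on the data, the upper bounds remain valid, but the boundary may move. Role disjointness, non-Horn TBoxes and exceptions on unnamed individuals are not covered. It also remains to determine the best polynomial for a given narrow ontology.

## References

- Baader, F., Brandt, S. and Lutz, C. 2008. Pushing the $\mathcal{EL}$ envelope further. In *OWLED 2008*.
- Baker, K. and Pixley, A. 1975. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143.
- Barto, L. and Bulín, J. 2017. Deciding absorption in relational structures. *Algebra Universalis* 78.
- Barto, L. and Kazda, A. 2016. Deciding absorption. *Int. J. Algebra Comput.* 26.
- Berman, J., Idziak, P., Marković, P., McKenzie, R., Valeriote, M. and Willard, R. 2010. Varieties with few subalgebras of powers. *Trans. Amer. Math. Soc.* 362.
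- Bienvenu, M., Bourgaux, C. and Goasdoué, F. 2019. Computing and explaining query answers over inconsistent DL-Lite knowledge bases. *J. Artif. Intell. Res.* 64.
- Bienvenu, M., Bourgaux, C., Jean, R. and Mazzotta, G. 2026. Using ASP(Q) to handle inconsistent prioritized data. In *KR 2026*. arXiv:2604.21603.
- Bodlaender, H. 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25.
- Bollobás, B. 1988. The isoperimetric number of random regular graphs. *Eur. J. Comb.* 9.
- Bova, S., Capelli, F., Mengel, S. and Slivovsky, F. 2016. Knowledge compilation meets communication complexity. In *IJCAI 2016*.
- Bozzato, L., Eiter, T. and Serafini, L. 2018. Enhancing context knowledge repositories with justifiable exceptions. *Artif. Intell.* 257.
- Bozzato, L., Eiter, T. and Serafini, L. 2019. Reasoning with justifiable exceptions in $\mathcal{EL}_\bot$ contextualized knowledge repositories. In *Description Logic, Theory Combination, and All That*. Springer.
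- Bozzato, L., Eiter, T. and Serafini, L. 2021. Reasoning on $\textit{DL-Lite}_\mathcal{R}$ with defeasibility in ASP. arXiv:2106.14801.
- Cygan, M. et al. 2015. *Parameterized Algorithms*. Springer.
- Feder, T. and Vardi, M. 1998. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28.
- Fichte, J. and Hecher, M. 2019. Treewidth and counting projected answer sets. In *LPNMR 2019*.
- Foucaud, F., Galby, E., Khazaliya, L., Li, S., Mc Inerney, F., Sharma, R. and Tale, P. 2024. Problems in NP can admit double-exponential lower bounds when parameterized by treewidth or vertex cover. In *ICALP 2024*. arXiv:2307.08149.
- Gelfond, M. and Lifschitz, V. 1991. Classical negation in logic programs and disjunctive databases. *New Gener. Comput.* 9.
- Impagliazzo, R. and Paturi, R. 2001. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62.
- Jeavons, P., Cohen, D. and Gyssens, M. 1997. Closure properties of constraints. *J. ACM* 44.
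- Lampis, M., Mengel, S. and Mitsou, V. 2018. QBF as an alternative to Courcelle's theorem. In *SAT 2018*.
- Lembo, D., Lenzerini, M., Rosati, R., Ruzzi, M. and Savo, D. F. 2010. Inconsistency-tolerant semantics for description logics. In *RR 2010*.
- Lutz, C. and Wolter, F. 2017. The data complexity of description logic ontologies. *Log. Methods Comput. Sci.* 13.
- Mengel, S. and Wallon, R. 2020. Graph width measures for CNF-encodings with auxiliary variables. *J. Artif. Intell. Res.* 67.
- Tobies, S. 2001. *Complexity Results and Practical Algorithms for Logics in Knowledge Representation*. PhD thesis, RWTH Aachen.
- Zhuk, D. 2014. The existence of a near-unanimity function is decidable. *Algebra Universalis* 71.

## Appendix A Proofs of Main Results

### A.1 Semantic Properties

Let $\Theta$ be a definable set of types with greatest member $t$. A definable relation $Q\subseteq\Theta^n$ is *essential* if it omits $(t,\dots,t)$ but contains, for each $i$, a tuple that equals $t$ outside position $i$.

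**Lemma 5.** *There is a number $n_0\ge2$, depending only on $|\mathrm{Tp}|$, such that an essential relation $Q\subseteq\Theta^{n}$ with $n\ge n_0$ yields a link for $(s,t)$, for some $s\in\Theta\setminus\{t\}$.*

*Proof.* **Passing to a tree.** Let an ABox $\mathcal A$ define $Q$ on $x_1,\dots,x_n$. These individuals are distinct, since $Q$ is essential. Fixing all of them to $t$ leaves no solution. By Lemma 2, there is a tree-shaped ABox with a homomorphism to $\mathcal A$ that has no solution once all preimages of the $x_i$ are fixed to $t$.

Constrain each of these preimages to $\Theta$. Let $M$ be a minimal set of them that cannot all take the value $t$. The $i$-th tuple of $Q$ pulls back to a solution of the tree, so $M$ contains a preimage of each $x_i$. Hence $|M|\ge n$. By minimality, each $y\in M$ has a solution $\sigma_y$ that equals $t$ on $M\setminus\{y\}$, and then $\sigma_y(y)\in\Theta\setminus\{t\}$.

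**Finding a long path.** Root the tree and consider a node $z$. With the nodes of $M$ fixed to $t$, the branch through each child permits a set of values at $z$, and the remaining constraints permit one more set. These sets have empty intersection, so at most $|\mathrm{Tp}|$ of them already do. If a branch outside this selection contained some $y\in M$, then $\sigma_y(z)$ would lie in all the selected sets. Thus at most $|\mathrm{Tp}|$ child subtrees meet $M$.

Descend from the root, always to the child whose subtree has the most nodes of $M$. A count of $c$ drops to no less than $(c-1)/|\mathrm{Tp}|$ in one step. The number of strict drops therefore tends to infinity with $n$. We obtain a long descending sequence $z_1,z_2,\dots$ and nodes $y_i\in M$ such that $y_i$ lies in the subtree of $z_j$ iff $i\ge j$. Write $\sigma_i$ for $\sigma_{y_i}$.

**Extracting the link.** Consider the constraints that mention a node outside the subtree of $z_i$, with the nodes of $M$ outside that subtree fixed to $t$. Let $U_i$ be the set of values that they permit at $z_i$. For $i<j$ we have
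$$\sigma_j(z_i)\in U_i\qquad\text{and}\qquad\sigma_i(z_j)\notin U_j.$$
The first holds because $y_j$ is in the subtree of $z_i$. If the second failed, we could combine two partial solutions at $z_j$ into a solution that equals $t$ on all of $M$.

Colour each pair $i<j$ by $(U_i,\sigma_j(z_i),\sigma_i(z_j))$. For large $n$, Ramsey's theorem gives five indices whose pairs all have the same colour $(U,u,v)$. Renumber them $1,\dots,5$. Then $U_2=U_4=U$, $u\in U$ and $v\notin U$.

Define $G$ on $(z_2,y_3,z_4)$ by the constraints that lie within the subtree of $z_2$ but not within that of $z_4$. Fix to $t$ every node of $M\setminus\{y_3\}$ that is in the first subtree but not in the second. Put $s=\sigma_3(y_3)$.

The solutions $\sigma_5$, $\sigma_1$ and $\sigma_3$ put $(u,t,u)$, $(v,t,v)$ and $(u,s,v)$ into $G$, respectively. An edge of $G_t$ that starts in $U_2$ ends in $U_4$. So everything reachable from $u$ lies in $U$, and $v$ is unreachable. □

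*Proof of Proposition 1.* Let $c$ be the number of quadruples $(F,t,s',e_0)$ with $F\subseteq\mathrm{Tp}^{r}\times\mathrm{Tp}$, $t,s'\in\mathrm{Tp}$, $e_0\in\mathrm{Tp}^r$ and $r\in\{1,2\}$. Take any $d\ge2n_0c$.

Suppose that $\sigma\notin\Omega$. Choose a minimal $S\subseteq X$ on which $\sigma$ agrees with no member of $\Omega$. Then $|S|>d$. For each $x\in S$, pick $\rho_x\in\Omega$ that agrees with $\sigma$ on $S\setminus\{x\}$, and a tuple $e_x$ that supports $\rho_x$. There are $2n_0$ variables $x\in S$ for which
$$(F_x,\sigma(x),\rho_x(x),e_x)$$
has the same value $(F,t,s',e_0)$. Call them *selected*.

Let $x\ne y$ be selected. Since $e_0$ supports $\rho_x$, we get $(e_0,s'\cap t)\in F$ from position $x$, and $(e_0,t)\in F$ from position $y$. Hence the definable set $\Theta=\{\tau\mid(e_0,\tau)\in F\}$ contains $s'\cap t$ and has greatest member $t$.

We now form a relation $Q$ from $\Omega$. Fix the unselected variables of $S$ to their values under $\sigma$. Identify the selected variables in $n_0$ pairs, restrict them to $\Theta$, and project onto them.

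By the choice of $S$, the relation $Q$ omits $(t,\dots,t)$. For a pair $\{x,y\}$, the tuple $\rho_x\cap\rho_y\in\Omega$ equals $s'\cap t$ at both $x$ and $y$, and agrees with $\sigma$ on the rest of $S$. So $Q$ is essential.

Lemma 5 gives a link for $(s,t)$ with $s\in\Theta\setminus\{t\}$. Since $(e_0,s)$ and $(e_0,t)$ are in $F$, Definition 4 makes $F$ a valve for $(s,t)$. This contradicts narrowness. □

### A.2 Translation Correctness

*Proof of Proposition 2.* Let $\beta=H(\bar a)$, and root the decomposition at a bag containing $\bar a$. If $\ell\ge k+1$, all bags are local. By (S2), the given survivor then extends to the root bag and from each bag to its children, which gives a solution.

Now let $\mathcal O$ be narrow and $\ell\ge2d$. For a node $\mu$ with bag $X_\mu$, let $\Omega_\mu$ be the set of assignments on $X_\mu$ whose restrictions to at most $d$ individuals all survive. This relation is definable by (S3). Its members satisfy all assertions of $\mathcal A_\chi$ within the bag.

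**Claim.** *Every survivor $\eta$ on a set $S\subseteq X_\mu$ with $|S|\le d$ extends to a member of $\Omega_\mu$.*

To prove the claim, give each $x\in X_\mu\setminus S$ the least type $\tau$ for which $\eta[x{\mapsto}\tau]$ survives. Let $S'\subseteq X_\mu$ have at most $d$ members, so that $S\cup S'$ is local. By (S2) and (S3), the survivors on $S\cup S'$ that extend $\eta$ have a least member, and it takes exactly the values just chosen. Its restriction to $S'$ survives, as required.

**Invariant.** Going down the tree, we construct for each node $\mu$

- an assignment $\sigma_\mu\in\Omega_\mu$ that agrees with the assignment of the parent on their shared individuals, and
- an $H$-control of $\sigma_\mu$ under which every member of $\Omega_\mu$ is supported.

At the root, $\sigma_\mu$ will also satisfy $\beta$. The union of the $\sigma_\mu$ is then a solution of $\mathcal A_\chi\cup\{\beta\}$.

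**The root.** By the claim, some member of $\Omega_\mu$ satisfies $\beta$. Let $\sigma_\mu$ be the least such member, put $e_1=\sigma_\mu(\bar a)$, and set
$$F_y=\{(\rho(\bar a),\rho(y))\mid\rho\in\Omega_\mu,\ \rho\subseteq\sigma_\mu\}.$$
If such a $\rho$ has $\rho(\bar a)\in[H]$, then $\rho=\sigma_\mu$ because $\sigma_\mu$ is least. So these relations form a control. Any $\rho\in\Omega_\mu$ is supported by $(\rho\cap\sigma_\mu)(\bar a)$, since $\rho\cap\sigma_\mu\in\Omega_\mu$.

**Extending the assignment.** Let $\mu$ be a child of $\nu$, let $X=X_\mu\cap X_\nu$, and let $e_1$ and $(F_x)$ be the control at $\nu$. Restricted to $X$, it is a control of $\sigma_\nu|_X$. Let $\Omega$ be the projection of $\Omega_\mu$ onto $X$.

We show that each $\rho\in\Omega$ is supported. For $x\in X$, put
$$E_x=\{e\in\mathrm{Tp}^r\mid(e,\rho(x)\cap\sigma_\nu(x))\in F_x\}.$$
On any set of at most $d$ individuals, $\rho$ survives. By the claim, it agrees there with a member of $\Omega_\nu$, and that member is supported. So any at most $d$ of the sets $E_x$ have a common element. If the intersection of all $E_x$ were empty, then at most $|\mathrm{Tp}|^r\le d$ of them would already have empty intersection. Hence $\rho$ is supported.

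By the claim again, $\sigma_\nu|_X$ agrees with a member of $\Omega$ on each set of at most $d$ individuals. Proposition 1 gives $\sigma_\nu|_X\in\Omega$. Let $\sigma_\mu$ be its least extension in $\Omega_\mu$.

**Extending the control.** Consider the definable relation
$$\Pi=\{(e,\rho)\mid\rho\in\Omega_\mu,\ \rho\subseteq\sigma_\mu,\ (e,\rho(x))\in F_x\text{ for all }x\in X\}.$$
For $y\in X_\mu$, let $F'_y=\{(e,\rho(y))\mid(e,\rho)\in\Pi\}$.

We have $(e_1,\sigma_\mu)\in\Pi$. If $(e,\rho)\in\Pi$ and $e\in[H]$, then $\rho$ agrees with $\sigma_\nu$ on $X$, so $\rho=\sigma_\mu$ because $\sigma_\mu$ is least. Thus $e_1$ and $(F'_y)$ form a control of $\sigma_\mu$.

Finally, let $\rho\in\Omega_\mu$, and let $e$ support $\rho|_X$ under the old control. Then $(e,\rho\cap\sigma_\mu)\in\Pi$, so $e$ supports $\rho$ under the new one. □

### A.3 Treewidth of Encodings

Let the atoms of a program be partitioned into $W,Z_1,Z_2$ so that no rule meets both $Z_1$ and $Z_2$. Rules that meet $Z_2$ are on *side 2*, and all others are on *side 1*.

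For each answer set $I$, fix a derivation. The *trace* of $I$ lists the atoms of $I\cap W$ in order of derivation, each with the side of the rule that derives it. There are at most $(2|W|+1)^{|W|}$ traces.

**Lemma 6.** *If answer sets $I$ and $I'$ have the same trace, then $J=(I\setminus Z_2)\cup(I'\cap Z_2)$ is an answer set.*

*Proof.* The set $J$ agrees with $I$ on the atoms of side 1 rules, and with $I'$ on those of side 2 rules. So it satisfies all rules.

To derive $J$, go through the common trace in order. Before each of its atoms, perform the outstanding steps for $Z_1$ that precede it in the derivation of $I$, and those for $Z_2$ that precede it in the derivation of $I'$. Then derive the atom as in $I$ if its side is 1, and as in $I'$ otherwise. Finish with the remaining steps for $Z_1$ and $Z_2$. Each step has a body that is true in $J$, and its positive body atoms have already been derived. □

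*Proof of Theorem 4.* There is a constant $\gamma\in(0,1]$ such that, for every large even $p$, some cubic graph on $p$ vertices has at least $\gamma|V|$ edges leaving each set $V$ of at most $p/2$ vertices (Bollobás 1988). Let $\varphi$ have a clause $x\vee y$ for each edge $xy$ of such a graph.

The DKB $\mathcal K_\varphi$ has size $N=\Theta(p\log p)$ and treewidth at most $2\log_2p+O(1)$. Choose $p=\Theta(2^{k/2})$ so that this is at most $k$. We show that an encoding of treewidth $w$ has $w=\Omega(p/\log p)$.

**A balanced cut.** Identify each vertex $x$ with the atom $\mathtt{ovr}(\beta_x)$. By the balanced separator property of tree decompositions (Cygan et al. 2015, Chapter 7), there is a partition $W,Z_1,Z_2$ as above with $|W|\le w+1$ and at most $2p/3$ vertices in each $Z_i$. We may assume $|W|\le\gamma p/24$, since otherwise we are done.

The part $Z_i$ with fewer vertices then has between $p/4$ and $p/2$ of them. At least $\gamma p/4$ edges leave it, and at most $\gamma p/8$ of these end in $W$. So at least $\gamma p/8$ edges join $Z_1$ to $Z_2$. As the degree is bounded, a greedy choice among them gives an induced matching $x_1y_1,\dots,x_qy_q$ with $x_i\in Z_1$, $y_i\in Z_2$ and $q=\Omega(p)$.

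**Counting traces.** For $Y\subseteq\{1,\dots,q\}$, make $x_i$ false for $i\in Y$, make $y_i$ false for $i\notin Y$, and make all other vertices true. The matching is induced, so this assignment satisfies $\varphi$. By Lemma 4, there is an answer set $I_Y$ that overrides every clause assertion, and overrides $\beta_x$ exactly for the false vertices $x$.

Suppose that $Y\ne Y'$ give the same trace, with $i\in Y\setminus Y'$, say. By Lemma 6, $(I_Y\setminus Z_2)\cup(I_{Y'}\cap Z_2)$ is an answer set. It overrides every clause assertion, and also both $\beta_{x_i}$ and $\beta_{y_i}$. This contradicts Lemma 4 for the clause $x_i\vee y_i$.

The traces are therefore distinct, and $2^q\le(2w+3)^{w+1}$. Hence $w=\Omega(p/\log p)=\Omega(N/\log^2N)$. □
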